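# Which Reward Functions Agree in Every Environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential shaping and positive scaling preserve the ordering of policies under every transition function. Skalse and Abate gave an example showing that other changes to a reward function can do so too. We ask what all such changes are, and which changes always preserve the optimal policies. For orderings, we give a complete answer on every transition graph. With three or more actions, the only exceptions are rewards that concern a single state-action pair, as in their example. For optimal policies, we show that the two notions of equivalence merge. Given at least three states and any open box of transition functions, however small, two rewards always have the same optimal policies if and only if the same actions are ever optimal for them, and they always agree on the ordering of policies that use those actions. A version of this result holds for almost every reward on sparse stochastic graphs. Finally, agreement of orderings in all environments can be decided in polynomial time, whereas agreement of optimal policies is coNP-complete.

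## 1 Introduction

Inverse Reinforcement Learning (IRL) recovers a reward function only up to some ambiguity. To judge whether this ambiguity is harmful, we need to know which reward functions express the same preferences. Skalse and Abate (2023) use two criteria: two rewards may have the same *optimal policies*, or the same *ordering of policies*. In one environment these criteria are far apart, since the first has finitely many equivalence classes and the second generally has a continuum.

A learnt reward is often meant for use under new dynamics, so it is natural to impose these criteria for many transition functions at once. One might guess that only potential shaping and positive scaling then remain. In a remark on transfer (their Section 4.3), Skalse and Abate refute this guess. If just one state-action pair is rewarded, its payoffs for two successor states can be changed from $(1,0.5)$ to $(0.5,1)$, and no policy ordering is affected. This raises the question of whether their example is isolated, or the first of a large family.

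In this paper, we determine the equivalence classes. For orderings, the example is essentially the only one. For optimal policies, there is a second source of freedom, because an action that is never optimal can be made worse without effect. We prove that, with full-support dynamics and at least three states, there is no third source. Optimal actions therefore determine the whole ordering of policies that use potentially optimal actions, even when the dynamics vary only slightly. However, it is NP-hard to tell which actions these are.

### 1.1 Related Work

Ng, Harada, and Russell (1999) show that potential shaping is the only additive term that is safe for every transition function *and every reward*. Jenner, van Hoof, and Gleave (2022) extend this to transition graphs. Those converses may choose the reward to suit the added term, so they do not describe the equivalence class of a given reward. Gleave et al. (2021) take shaping and scaling as their definition of equivalence. Skalse et al. (2023) and Skalse and Abate (2023, 2024) characterise both criteria for a fixed transition function.

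The closest result that we know of is due to Amin and Singh (2016). They show that two rewards *of the state alone* have the same optimal policies in all environments exactly when they differ by a positive affine map. Their experimenter may construct arbitrary dynamics, and neither of our two exceptional phenomena arises for such rewards. We allow general rewards $R(s,a,s')$, and need only a small open set of dynamics.

Cao, Cohen, and Szpruch (2021), Rolland et al. (2022), and Schlaginhaufen and Kamgarpour (2024) study identification and transfer from several environments. They use regularised experts, whose action probabilities reveal numerical advantages. We use only orderings or optimal actions. Batra (2026) studies the dual question of which *transition functions* have the same optimal actions for every reward.

Our hardness proof adapts the disjoint-paths idea that Le Roux and Pérez (2018) use for the never-worse relation. Song and Marrero (2026) prove related hardness results for near-optimality under model uncertainty. In those works the input constrains the dynamics. In our result every transition is possible, and the instance is encoded in the reward alone.

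### 1.2 Preliminaries

Fix a set $\mathcal S$ of $n$ states, a finite set $\mathcal A$ of at least two actions, a discount $\gamma\in(0,1)$, and an initial distribution $\mu_0$ with full support. A *pair* is an element $e$ of $X=\mathcal S\times\mathcal A$, and $s_e$ is its state. Policies are stationary. We identify a deterministic policy with its set of $n$ pairs.

A *transition graph* gives each pair a non-empty set $N(e)\subseteq\mathcal S$ of successors. It is *complete* if $N(e)=\mathcal S$ for all $e$. Let $\mathcal T$ be the set of transition functions $\tau=(\tau_e)_{e\in X}$ in which each row $\tau_e$ has support $N(e)$. This is a product of open simplices, and topological terms are relative to it.

A reward $R$ assigns a number $R(e,s')$ to each transition with $s'\in N(e)$. For a potential $\Phi\in\mathbb R^{\mathcal S}$, the *shaping term* is $\nabla\Phi(e,s')=\gamma\Phi(s')-\Phi(s_e)$. Given $\tau$, write
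$$r(e)=\sum_{s'}\tau_e(s')R(e,s'),\qquad b_e=\mathbf 1_{s_e}-\gamma\tau_e\in\mathbb R^{\mathcal S}.$$
The discounted occupancy measure $d_\pi$ of a policy satisfies $\sum_e d_\pi(e)b_e=\mu_0$, and its return is $J(\pi)=\sum_e d_\pi(e)r(e)$. We write $V^\pi$ and $V^\star$ for value functions, and $\mathrm{Opt}(\tau)$ for the set of pairs with optimal advantage zero. A policy is optimal exactly when it uses only these pairs. A subscript $i$ refers to the reward $R_i$.

## 2 Theoretical Framework

We first extend the two equivalence relations to sets of environments, and then give two tools for analysing them.

### 2.1 Definitions

Let $U\subseteq\mathcal T$ and $Y\subseteq X$.

1. We write $R_1\equiv^U_{\rm ORD}R_2$ if the two rewards order all policies identically for every $\tau\in U$. We write $R_1\equiv^U_{\rm OPT}R_2$ if $\mathrm{Opt}_1(\tau)=\mathrm{Opt}_2(\tau)$ for every $\tau\in U$.
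2. A pair is *live* for a reward if it lies in $\mathrm{Opt}(\tau)$ for some $\tau\in U$. Otherwise it is *dead*.
3. $R_1$ and $R_2$ are *similar on $Y$* if there are $c>0$ and $\Phi$ such that $R_2=cR_1+\nabla\Phi$ on all transitions of pairs in $Y$.
4. $R_1$ and $R_2$ *share a goal on $Y$* if there are $g\in Y$ and shaped rewards $R_i'=R_i+\nabla\Phi_i$ that vanish on $Y\setminus\{g\}$, such that $r_1'(g)$ and $r_2'(g)$ have the same sign (positive, zero, or negative) for every $\tau\in U$.
5. A state $s$ is *punctual* if the time at which an infinite path in the graph first visits $s$, possibly $\infty$, depends only on where the path starts.
6. $U$ is a *box* if $U=\prod_eU_e$, where each $U_e$ is non-empty, open and convex.

Rewards that share a goal both ask the agent to seek, ignore, or avoid one pair, and may disagree only about how much it matters. The example of Skalse and Abate is of this kind. A punctual state is one whose time of arrival cannot be influenced from other states. The complete graph has none when $n\ge2$. Note that $\mathcal T$ is itself a box.

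### 2.2 Fundamental Lemmas

The first tool is Rado's theorem on independent transversals, in its defect form (Rado 1942; Perfect 1969). It is useful because the rows of $\tau$ can be varied independently.

**Lemma 2.1.** *Let $(B_e)_{e\in O}$ be a finite family of non-empty subsets of a finite-dimensional vector space. Suppose that every choice of one vector from each $B_e$ has rank at most $k$. Then there is $D\subseteq O$ with*
$$|D|+\dim\operatorname{span}\bigcup_{e\in O\setminus D}B_e\le k .$$

The second tool represents a reward as a configuration of points.

**Lemma 2.2.** *On the complete graph, each pair $e$ has a unique* pivot *$v_e\in\mathbb R^{\mathcal S}$ such that $R(e,s')=v_e(s_e)-\gamma v_e(s')$ for all $s'$. Moreover, $V=V^\star(\tau)$ if and only if*
$$\langle b_e,V-v_e\rangle\ge0\quad\text{for all }e,$$
*with equality for some pair at each state. The pairs with equality form $\mathrm{Opt}(\tau)$.*

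In other words, changing $\tau$ rotates each Bellman constraint about a fixed point. Shaping translates all the pivots, and scaling dilates them. All proofs are in the appendix.

## 3 Equivalence Across Environments

We now characterise both relations, and give consequences for IRL and for computation.

### 3.1 Policy Orderings

**Theorem 3.1.** *Take any transition graph, and any $U\subseteq\mathcal T$ with non-empty interior. Then $R_1\equiv^U_{\rm ORD}R_2$ if and only if one of the following holds.*

*(a) $R_1$ and $R_2$ are similar on $X$.*

*(b) $R_1$ and $R_2$ share a goal on $X$.*

*(c) $|\mathcal A|=2$, and there is a punctual state $s$ such that each reward can be shaped to vanish on all pairs not at $s$, and the rewards have the same optimal actions at $s$ for every $\tau\in U$.*

In cases (b) and (c), the return depends on the policy through a single number, so there are no trade-offs to disagree about. The theorem says that this is the only way to escape shaping and scaling.

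### 3.2 Optimal Policies

The following is our main result.

**Theorem 3.2.** *Let the graph be complete, let $n\ge3$, and let $U$ be a box. For any rewards $R_1,R_2$, the following are equivalent.*

*(i) $R_1\equiv^U_{\rm OPT}R_2$.*

*(ii) The rewards have the same set $L$ of live pairs, and for every $\tau\in U$ they agree on the ordering of all policies that use only pairs in $L$.*

*(iii) The rewards have the same set $L$ of live pairs, and either $|L|=n$, or they are similar on $L$, or they share a goal on $L$.*

The case $|L|=n$ means that one deterministic policy is uniquely optimal throughout $U$. Otherwise, the optimal policies determine the live pivots up to translation and dilation, unless all but one of those pivots coincide. No genericity is assumed, and $U$ may be arbitrarily small.

### 3.3 Misspecified Behavioural Models

In one environment, the optimality model cannot identify the policy ordering, and the Boltzmann-rational model does so only if nothing but its temperature is misspecified (Skalse and Abate 2023, Theorems 3.2 and 3.3). Across a box of environments, much more misspecification is tolerated. Call a map from rewards to policies *$\tau$-faithful* if, in each state, its most probable actions are exactly the optimal actions under $\tau$.

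**Corollary 3.3.** *In the setting of Theorem 3.2, let the learner's model $f^\tau$ and the demonstrator's model $g^\tau$ be $\tau$-faithful for each $\tau\in U$. Suppose that the true reward $R^\star$ has no dead pairs, and that the learnt reward $R_H$ satisfies $f^\tau(R_H)=g^\tau(R^\star)$ for all $\tau\in U$. Then $R_H\equiv^U_{\rm ORD}R^\star$. If $R^\star$ cannot be shaped to vanish outside one pair, then $R_H$ and $R^\star$ have the same ordering under every transition function.*

The two models may be otherwise unrelated, and may depend on $\tau$ arbitrarily.

For every box, the rewards without dead pairs include a non-empty open set. To see this, take $R(e,\cdot)$ to be non-zero with mean zero under some $\tau\in U$, for each $e$. After any small perturbation of $R$, each $U_e$ still contains a row that makes the mean zero, and under these rows every pair is optimal.

### 3.4 Deciding Equivalence

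Although the two relations differ only through dead pairs, they have different complexity.

**Theorem 3.4.** *Fix a rational $\gamma\in(0,1)$. The input consists of two rational rewards on a complete graph with $n\ge3$. Then $\equiv^{\mathcal T}_{\rm ORD}$ is decidable in polynomial time, and $\equiv^{\mathcal T}_{\rm OPT}$ is coNP-complete, even if $|\mathcal A|=2$.*

The definition of $\equiv^{\mathcal T}_{\rm OPT}$ quantifies over real solutions of nonlinear conditions. Membership in coNP comes from Theorem 3.2, which replaces these with linear conditions.

## 4 Generalising the Analysis

We next examine the assumptions of Theorem 3.2.

### 4.1 Sparse Transition Graphs

In many environments, such as slippery gridworlds, each action has only a few possible outcomes. Given a set $L$ of live pairs, call a state a *decision state* if it has at least two live actions. Take the states that can be reached from a decision state, in zero or more steps, along transitions of live pairs. These transitions form a directed graph on those states, and we call its weakly connected components *regions*.

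**Theorem 4.1.** *Suppose that $|N(e)|\ge2$ for all $e$, and let $U\subseteq\mathcal T$ be non-empty, open and connected. For Lebesgue-almost every $R_1$, the following holds for every $R_2$. We have $R_1\equiv^U_{\rm OPT}R_2$ if and only if the rewards have the same live pairs, and are similar on the live pairs of each region.*

Sparsity thus allows unrelated parts of the environment to be rescaled separately, and leaves the reward free in states that no decision can lead to. Here $U$ need not be a box. Only $R_1$ is assumed generic, so a learner cannot evade the conclusion by choosing a special $R_2$.

### 4.2 Two States

Theorem 3.2 is false for $n=2$. Let the states be $0$ and $1$, let $U=\mathcal T$, and put
$$R_1(s,a,s')=s',\qquad R_2(s,a,s')=(1+\varepsilon s)\,s'.$$
Under $R_1$, one computes that $1+\gamma(V^\star(1)-V^\star(0))\ge1/(1+\gamma)$ for all $\tau$. Hence, for small $\varepsilon>0$, the optimal actions of both rewards are those most likely to lead to state $1$, and every pair is live.

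If $R_2=cR_1+\nabla\Phi$, then the transitions into state $0$ force $\Phi=0$, and the others force $\varepsilon=0$. The rewards do not share a goal either, since $R_1$ is independent of the action and is not a shaping term.

## 5 Discussion

### 5.1 Conclusions and Implications

We have given converses to the shaping theorem that hold for a *given* reward. They show when it is justified to treat shaping and scaling as the only harmless changes. For policy orderings, this is correct apart from two degenerate families. For optimal policies in the setting of Theorem 3.2, it is correct on the live pairs, apart from rewards with a single goal or a single optimal policy.

For IRL, this means that variation in the environment can substitute for an accurate model of the demonstrator's noise. It also identifies the limit of this approach, since optimal behaviour only places upper bounds on the rewards of dead pairs.

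### 5.2 Limitations and Further Work

Our results concern exact agreement on a continuum of environments, with a fixed discount. We give no error bounds for finitely many environments. We also do not classify the exceptional rewards that Theorem 4.1 omits, nor treat optimal policies on graphs with deterministic pairs.

Theorem 3.2 concerns transition functions with full support. If agreement is also required on the boundary of $\mathcal T$, its conditions remain necessary. They may cease to be sufficient, because new ties can occur on the boundary.

## A Proofs

### A.1 Fundamental Lemmas

**Proof of Lemma 2.2.** The equation for $s'=s_e$ determines $v_e(s_e)$, and the other equations then determine the other coordinates. Since $r(e)=\langle b_e,v_e\rangle$, the remaining claim is the Bellman optimality equation. ∎

We will also use the following facts.

**Lemma A.1.**

1. *Deleting dead pairs from the MDP does not change $\mathrm{Opt}(\tau)$ for any $\tau\in U$.*
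2. *If two rewards are similar on $Y$, or share a goal on $Y$, then for each $\tau\in U$ they agree on the ordering of policies that use only pairs in $Y$.*
3. *Let $U$ be connected. Consider the deterministic policies that are optimal somewhere in $U$, and join two of them if they are optimal for a common $\tau\in U$. The resulting graph is connected.*

*Proof.* For (1), $V^\star$ still solves the Bellman equation. For (2), shaping adds a constant to $J$, and in the second case the shaped return is $r_i'(g)d_\pi(g)$. For (3), the sets $\{\tau\in U:\pi\text{ is optimal}\}$ form a finite closed cover of $U$. ∎

### A.2 Policy Orderings

**Proof of Theorem 3.1.** Conditions (a) and (b) are sufficient by Lemma A.1.

For (c), let $k(x)$ be the time at which paths from $x$ first visit $s$, and put $h(x)=\gamma^{k(x)}$, with $\gamma^\infty=0$. A reward that vanishes away from $s$ has $V^\pi=V^\pi(s)h$, where
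$$V^\pi(s)=\frac{\sum_a\pi(a\mid s)\,r(s,a)}{\sum_a\pi(a\mid s)\,\langle b_{(s,a)},h\rangle}.$$
The denominator is at least $1-\gamma$. With two actions, this expression is constant or strictly monotone in the probability of the first action. The optimal actions at $s$ therefore determine the ordering.

For necessity, take a box inside $U$. Theorem 2.6 of Skalse and Abate (2023) says that rewards with the same ordering under $\tau$ satisfy $r_2(e)=c\,r_1(e)+\langle b_e,\Phi\rangle$ for all $e$, for some $c>0$ and $\Phi$. So for each $\tau$ in the box, the vectors $(b_e,r_1(e),r_2(e))\in\mathbb R^{n+2}$ have rank at most $n+1$. As $\tau_e$ varies, the vector for $e$ spans the same space as the vectors
$$(\mathbf 1_{s_e}-\gamma\mathbf 1_{s'},\ R_1(e,s'),\ R_2(e,s')),\qquad s'\in N(e).$$
Applying Lemma 2.1 and taking annihilators gives $D\subseteq X$ such that
$$K=\{(\Phi,c_1,c_2):c_1R_1+c_2R_2=\nabla\Phi\text{ on }X\setminus D\}$$
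has dimension at least $|D|+1$.

Let $K_0=\{\Phi:\nabla\Phi=0\text{ on }X\setminus D\}$, and let $\Lambda\subseteq\mathbb R^2$ be the projection of $K$ to $(c_1,c_2)$. Let $\mathcal S_D$ be the set of states all of whose pairs are in $D$. If $\Phi\in K_0$ vanishes on $\mathcal S_D$, then $\|\Phi\|_\infty\le\gamma\|\Phi\|_\infty$, so $\Phi=0$. Hence
$$\dim K_0\le|\mathcal S_D|\le|D|/|\mathcal A|,\qquad \dim\Lambda\ge|D|+1-\dim K_0\ge1+|D|/2 .$$
Thus $|D|\le2$. Moreover, if $D\ne\emptyset$ then $\Lambda=\mathbb R^2$, so both rewards can be shaped to vanish outside $D$.

*Case $D=\emptyset$.* Some non-zero combination $c_1R_1+c_2R_2$ is a shaping term. If $J_1$ is non-constant for some $\tau\in U$, agreement of the orderings forces $c_1c_2<0$, which gives (a). Otherwise, all policies are optimal for both rewards throughout $U$. Then $V_i^\star$ does not depend on any row $\tau_e$ within the box, because some policy avoids $e$. Varying $\tau_e$ in $r_i(e)=\langle b_e,V_i^\star\rangle$ gives $R_i=-\nabla V_i^\star$, so (a) holds again.

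*Case $D=\{g\}$.* The shaped returns are $r_i'(g)d_\pi(g)$. The occupancy $d_\pi(g)$ is zero for some policies and positive for others, so the signs agree. This is (b).

*Case $|D|=2$.* Now $\dim K_0\ge1$. So $|\mathcal A|=2$, the set $D$ consists of the pairs at one state $s$, and some $\Phi\in K_0$ has $\Phi(s)=1$. Every transition from a state $x\ne s$ to a state $x'$ has $\Phi(x)=\gamma\Phi(x')$. Hence $\Phi(x)=\gamma^k$ whenever a path from $x$ first visits $s$ at time $k\le\infty$. So $s$ is punctual, and (c) holds. ∎

### A.3 Optimal Policies

In Theorem 3.2, the implications (iii)⇒(ii)⇒(i) follow from Lemma A.1. For the rest of this section we assume (i), so that the rewards have the same live set $L$.

Let $v_e$ and $u_e$ be the pivots of $R_1$ and $R_2$ respectively. The unqualified word "pivot" will mean one of the $v_e$. Define
$$C_e=\{\lambda b_e:\lambda>0,\ \tau_e\in U_e\},\qquad \mathcal V=\{V_1^\star(\tau):\tau\in U\},$$
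$$O(V)=\{e:\langle b,V-v_e\rangle=0\text{ for some }b\in C_e\}.$$
Each $C_e$ is an open convex cone in $\mathbb R^{\mathcal S}$. We will use two facts.

**(F1)** We have $V\in\mathcal V$ if and only if every $e$ has some $b\in C_e$ with $\langle b,V-v_e\rangle\ge0$, and $O(V)$ contains a pair at every state. In that case, any choice of rows in $U_e$ with $b_e\perp V-v_e$, for $e\in O(V)$, extends to a $\tau\in U$ with $\mathrm{Opt}_1(\tau)=O(V)$. This follows from Lemma 2.2, because $U$ is a product. In particular, $O(V)\subseteq L$.

**(F2)** If $V\ne v_e$, then the inequality condition for $e$ in (F1) persists under small changes of $V$, and so does the condition $e\in O(V)$. Indeed, a non-zero linear form that vanishes somewhere on an open convex set takes both signs there, and conversely.

Call $O\subseteq X$ *aligned* if there are $c\in\mathbb R$ and $z\in\mathbb R^{\mathcal S}$ with $u_e=cv_e+z$ for all $e\in O$. Call it *pinned at $g\in O$* if $u$ and $v$ are both constant on $O\setminus\{g\}$. Call it *good* if it is aligned or pinned.

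**Lemma A.2.** *Let $V\in\mathcal V$, and let $O\subseteq O(V)$ contain a policy and have more than $n$ elements. Then one of the following holds.*

*(α) There are $W\in\mathbb R^{\mathcal S}$ and scalars $c_e$ with $W-u_e=c_e(V-v_e)$ for all $e\in O$.*

*(β) There are $g\in O$ and a one-dimensional subspace $\ell$ such that $V-v_e\in\ell\setminus\{0\}$ and $u_e-u_f\in\ell$ for all $e,f\in O\setminus\{g\}$.*

*Proof.* For $e\in O$, let
$$B_e=\{(b,\langle b,u_e\rangle):b\in C_e,\ b\perp V-v_e\}.$$
By (F1) and (i), every choice from these sets comes, after rescaling, from a $\tau$ with $O\subseteq\mathrm{Opt}_2(\tau)$. The chosen vectors are annihilated by $(V_2^\star(\tau),-1)$, and so have rank at most $n$.

Since $C_e$ is open, the span $M_e$ of $B_e$ is the graph of $\langle\cdot,u_e\rangle$ over $(V-v_e)^\perp$. It has dimension $n-1$ if $V\ne v_e$, and dimension $n$ otherwise. Lemma 2.1 gives $D$ with $|D|+\dim\sum_{e\in O\setminus D}M_e\le n$. As $|O|>n$, we have $D\ne O$, and so $|D|\le1$.

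If $D=\emptyset$, some non-zero $(W,-t)$ annihilates every $M_e$. The vectors $b_e$ of a deterministic policy form a basis, so $t\ne0$, and we may take $t=1$. Then $W-u_e$ is orthogonal to $(V-v_e)^\perp$, which is (α). If $D=\{g\}$, the remaining spaces $M_e$ all coincide and have dimension $n-1$, which is (β). ∎

**Lemma A.3.** *If $V\in\mathcal V$ is not a pivot and $|O(V)|>n$, then $O(V)$ is good.*

*Proof.* Put $O=O(V)$. Note that $v$ is not constant on $O$, since its common value would then equal $V$ by Lemma 2.2.

By (F1) and (F2), every $V'$ near $V$ lies in $\mathcal V$ and has $O\subseteq O(V')$. Let $\Omega$ be a non-empty open set of such $V'$ that avoids all lines through two distinct pivots. We apply Lemma A.2 to $O$ at each $V'\in\Omega$. If (β) holds at such a point, then $v$ is constant on $O\setminus\{g\}$.

Suppose that $v_e=v_f$ for distinct $e,f\in O$. If (β) holds, then neither pair is $g$, because $v$ is not constant on $O$. So under either alternative, $u_e-u_f$ is a multiple of $V'-v_e$. This holds for all $V'\in\Omega$, and so $u_e=u_f$. Consequently, if $v$ is constant on some $O\setminus\{g\}$, then $O$ is pinned.

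Otherwise, (α) holds at every $V'\in\Omega$. For $v_e\ne v_f$, it gives
$$u_e-u_f=c_e(v_e-v_f)+(c_f-c_e)(V'-v_f).$$
Pass to the quotient by the span of $v_e-v_f$, which has dimension $n-1\ge2$. There, the fixed vector $u_e-u_f$ is a multiple of $V'-v_f$ for all $V'\in\Omega$, so it is zero. Since $V'-v_f$ is non-zero in the quotient, $c_e=c_f$. As $v$ takes at least two values on $O$, all the $c_e$ are equal, and $O$ is aligned. ∎

**Lemma A.4.** *If $V\in\mathcal V$ is a pivot and $|O(V)|>n$, then $O(V)$ is good.*

*Proof.* Put $O=O(V)$, $P=\{e:v_e=V\}\subseteq O$, and $Y=O\setminus P$. If $|P|\ge2$, then (β) is impossible, so (α) holds and $u=W$ on $P$. Thus $u$ is constant on $P$ in all cases, and $O$ is pinned if $|Y|\le1$.

Assume $|Y|\ge2$. We first construct $V'\in\mathcal V$, not a pivot, such that $O(V')$ contains $Y$, meets $P$, and has more than $n$ elements.

Let $Z$ be the set of states with no pair in $P$. If there are none, let $Z$ instead consist of the state of one pair in $Y$. In both cases $Z$ is a non-empty proper subset of $\mathcal S$, and each of its states has a pair in $Y$. Fix $\tau\in U$. For $y\in\mathbb R^Z\setminus\{0\}$, let $x=x(y)$ solve
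$$x|_Z=y,\qquad x(s)=\max_{e\in P,\ s_e=s}\gamma\langle\tau_e,x\rangle\quad(s\notin Z).$$
By contraction, the solution is unique and continuous in $y$.

We need $\langle b_e,x\rangle\ge0$ for all $e\in P$. Under the first definition of $Z$, this holds for every $y$. Under the second, it holds for $y=1$, since then $0\le x\le1$. For such a $y$ and small $\varepsilon>0$, the point $V'=V+\varepsilon x$ is not a pivot. By (F1) and (F2) it lies in $\mathcal V$, and $O(V')$ contains $Y$ and every pair attaining one of the maxima above.

It follows that $|O(V')|\ge|Y|+n-|Z|$, which exceeds $n$ unless $|Y|=|Z|$. In that case $|Z|\ge2$, so the first definition applies, and $|P|>n-|Z|$. It then suffices to find $y\ne0$ for which some maximum is attained twice. Suppose there is none. The maximisers are then locally constant on the connected set $\mathbb R^Z\setminus\{0\}$, and hence constant. So $x(-y)=-x(y)$. But some $e\in P$ is not a maximiser, and it satisfies both $\langle b_e,x(y)\rangle>0$ and $\langle b_e,x(-y)\rangle>0$. This contradiction completes the construction.

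By Lemma A.3, $O(V')$ is good. If it is aligned, then so is $O$, because $u$ and $v$ are constant on $P$. Suppose that it is pinned at $g$. It contains a pair of $P$ and at least two pairs of $Y$, whose pivots differ from $V$. So $g\in P$, and $u$ and $v$ are constant on $Y$. If $P=\{g\}$, then $O$ is pinned. Otherwise (α) holds at $V$, with a single scalar for all of $Y$, and $O$ is aligned. ∎

**Proof of Theorem 3.2.** Assume (i) and $|L|>n$. We first show that $L$ is good.

The graph of Lemma A.1(3) has at least two vertices. For each edge, choose $\tau$ at which both of its policies are optimal, and attach to the edge the set $O(V_1^\star(\tau))$. These sets have more than $n$ elements, so they are good by Lemmas A.3 and A.4. Their union is $L$.

Let $O$ and $O'$ be attached to edges with a common endpoint $\pi$. If $v$ is constant on $\pi$, then $V_1^\pi$ equals that constant for all $\tau$, so $O=O'$. Hence, if $O\ne O'$, then $v$ takes at least two values on $\pi\subseteq O\cap O'$.

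Suppose that $O\neq O'$ and that $O$ is aligned. Then $O'$ is aligned by the same map. Indeed, if $O'$ is aligned, its map is determined by two distinct pivots in $\pi$. If $O'$ is pinned, every value of $(v_e,u_e)$ on $O'$ already occurs on $\pi$. By connectedness, if any attached set is aligned, then $L$ is aligned.

If none is aligned, each is pinned at a unique pair. Distinct adjacent sets are pinned at the same pair, namely the one pair of $\pi$ whose pivot differs from the common pivot of the other $n-1\ge2$ pairs. Their constants also agree, because they overlap on those other pairs. So $L$ is pinned.

It remains to check signs. By Lemma A.1(1), we may work in the MDP restricted to $L$.

*Suppose that $L$ is pinned at $g$.* Shape both rewards to vanish on $L\setminus\{g\}$, so that their returns are $r_i'(g)d_\pi(g)$. Fix any $\tau_g\in U_g$. Choose $B\subseteq L$ of size $n+1$ that contains $g$ and a policy. Since the cones $C_e$ are open, we can choose the other rows so that the vectors $b_e$, for $e\in B\setminus\{g\}$, are linearly independent.

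The two deterministic policies in $B$ have occupancy measures that differ by some $w\ne0$ with $\sum_e w_eb_e=0$. Hence $w_g\ne0$, and $d_\pi(g)$ is non-constant. Its maximisers, its minimisers, and the set of all policies are then three different sets. So (i) forces $r_1'(g)$ and $r_2'(g)$ to have the same sign, and the rewards share a goal on $L$.

*Suppose that $L$ is aligned.* Then $R_2=cR_1+\nabla\Phi$ on $L$, and we are done if $c>0$. If $c\le0$, then $J_1$ and $cJ_1$ have the same maximisers, so $J_1$ is constant on policies in $L$ for each $\tau\in U$.

Take $e\in L$ at a state with two live actions. Then $V_1^\star$ is independent of $\tau_e$, so varying $\tau_e$ in $\langle b_e,V_1^\star-v_e\rangle=0$ gives $V_1^\star=v_e$ throughout $U$. Varying the other rows now gives $v_f=v_e$ for all $f\in L$. Thus $v$ and $u$ are constant on $L$, and the rewards are similar on $L$ with $c=1$. ∎

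**Proof of Corollary 3.3.** Faithfulness gives $R_H\equiv^U_{\rm OPT}R^\star$. Apply Theorem 3.2 with $L=X$. The additional hypothesis rules out a shared goal, and leaves similarity on $X$. ∎

### A.4 Deciding Equivalence

**Proof of Theorem 3.4.** Similarity on a given set can be tested by linear algebra on the pivots. To test for a shared goal, try each $g$ and compute the two shaped payoff vectors at $g$. Their expectations have the same sign throughout the open simplex exactly when one vector is a positive multiple of the other, or both are non-zero and non-negative, or both are non-zero and non-positive. With Theorem 3.1, this proves the first claim.

*Membership in coNP.* Call a set $Y$ that contains a policy *compatible* if $|Y|=n$, or the rewards are similar on $Y$, or they share a goal on $Y$. This can be tested in polynomial time, and is inherited by subsets that contain a policy. Let $L_i$ be the live set of $R_i$. By Theorem 3.2 and Lemma A.1, the rewards are equivalent exactly when $L_1\cup L_2$ is compatible.

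A certificate of inequivalence therefore consists of an incompatible set, together with a certificate that each of its pairs is live for one of the rewards. By (F1), a pair $e$ is live exactly when $e\in O(V)$ for some $V\in\mathcal V$. For $U=\mathcal T$, these conditions depend only on the signs of the numbers $R(f,s')+\nabla V(f,s')$. We can guess those signs, and check by linear programming that some $V$ realises them.

*Hardness.* Take a CNF formula with $m$ variables and $k$ clauses. The states are $p_0,\dots,p_m$, $q_0,\dots,q_k$, and one state for each occurrence of a literal. We colour some transitions as follows.

- For each of the two literals of the $j$th variable, draw a red path from $p_{j-1}$ to $p_j$ through all occurrences of that literal. Add a red loop at $p_m$.
- For each occurrence $o$ in the $j$th clause, draw blue edges $q_{j-1}\to o\to q_j$. Add a blue loop at $q_k$.

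No edge has both colours. The formula is satisfiable exactly when there are an infinite red path from $p_0$ and an infinite blue path from $q_0$ with no common state. The red path visits the false literals, and the blue path selects a true literal in each clause.

There are two actions, $a$ and $a'$. Under both rewards, $a$ earns $1$ on red edges, $-1$ on blue edges, and $0$ on all other transitions. Let $V$ be the value function of always taking $a$, and put
$$H=\frac1{1-\gamma},\qquad \Delta(\tau)=\gamma V(p_0)-V(q_0)\le(1+\gamma)H .$$
If the formula is satisfiable, some deterministic $\tau$ attains this bound.

Suppose it is unsatisfiable. Under a deterministic $\tau$, an all-red trajectory and an all-blue trajectory cannot meet, and a trajectory traverses all of its edges within $n$ steps. So within $n$ steps, either the trajectory from $p_0$ takes a non-red edge, or the trajectory from $q_0$ takes a non-blue edge. Hence $\Delta\le(1+\gamma)H-\gamma^n$. By Cramer's rule, $\Delta$ is a ratio of affine functions of any one row, with positive denominator. Its maximum is therefore attained at a deterministic $\tau$, and the bound holds for all $\tau$.

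Let $R_2$ give $-2H$ to every transition of $a'$. Always taking $a$ is then uniquely optimal for every $\tau$. Let $R_1$ be the same, except that
$$R_1(q_0,a',p_0)=-(1+\gamma)H+\gamma^n/2 .$$
Under $R_1$, the advantage of $(q_0,a')$ relative to always taking $a$ is an average over successors. The term for $p_0$ is $\Delta-(1+\gamma)H+\gamma^n/2$, and all other terms are negative.

If the formula is unsatisfiable, this advantage is always negative, and the rewards are equivalent. If it is satisfiable, the advantage is positive for some deterministic $\tau$, and by continuity for some $\tau\in\mathcal T$. The rewards are then inequivalent. All numbers have polynomial bit length. ∎

### A.5 Sparse Transition Graphs

Throughout this section, policies are deterministic and $|N(e)|\ge2$ for all $e$. Let $P^\pi$ be the transition matrix of $\pi$, and let $G^\pi=(I-\gamma P^\pi)^{-1}$. For $\tau\in\mathcal T$, we have $G^\pi(s,x)>0$ exactly when $x$ is reachable from $s$ under $\pi$, in zero or more steps. Put
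$$T^\pi=R+\nabla V^\pi,\qquad A^\pi(e)=r(e)-\langle b_e,V^\pi\rangle,\qquad w^{\pi,e}(x)=-\langle b_e,G^\pi(\cdot,x)\rangle .$$
The mean of $T^\pi(e,\cdot)$ under $\tau_e$ is the advantage $A^\pi(e)$, which is zero for $e\in\pi$.

Move one row $\tau_g$ in a direction $\eta$ whose entries sum to zero. For $g\in\pi$ and $e\notin\pi$, differentiating the Bellman equation gives
$$\partial V^\pi=G^\pi(\cdot,s_g)\,\langle\eta,T^\pi(g,\cdot)\rangle,\qquad \partial A^\pi(e)=w^{\pi,e}(s_g)\,\langle\eta,T^\pi(g,\cdot)\rangle. \tag{1}$$
If instead $g=e\notin\pi$, then $\partial A^\pi(e)=\langle\eta,T^\pi(e,\cdot)\rangle$.

**Lemma A.5.** *If $e\notin\pi$ and $x$ is reachable from $s_e$ under $\pi$, then $w^{\pi,e}(x)$ is a non-zero rational function of $\tau$.*

*Proof.* Suppose that it vanishes identically. Since $G^\pi$ does not depend on $\tau_e$, we get $\gamma G^\pi(y,x)=G^\pi(s_e,x)>0$ for all $y\in N(e)$. Take distinct $y,z\in N(e)$. By continuity, $G^\pi(y,x)=G^\pi(z,x)$ also holds when each row is concentrated on one successor. For such dynamics, this says that the walks from $y$ and $z$ first reach $x$ at the same time.

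Choose a simple path $y=y_0,\dots,y_k=x$ under $\pi$, and fix the successors of $y_0,\dots,y_{k-1}$ along it. Now generate a walk from $z_0=z$. Whenever $j<k$ and $z_j$ has no successor fixed yet, choose one different from $y_{j+1}$. Fix all remaining successors arbitrarily.

Suppose that this walk first reaches $x$ at time $k$. It must then first meet the path at $z_j=y_j$ for some $j\le k$, and $j>0$ since $z\ne y$. The states $z_0,\dots,z_{j-1}$ are distinct and off the path. So $z_j$ was chosen to differ from $y_j$, which is a contradiction. ∎

**Proof of Theorem 4.1.** Each region is closed under live transitions, and every state outside the regions has only one live action. Sufficiency therefore follows from Lemma A.1(1) and (2), applied to each region.

*Generic rewards.* Call $\tau$ *bad* if there are $\pi$ and $e\notin\pi$ with $A_1^\pi(e)=0$, such that at least one of the following holds:

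- $A_1^\pi(e')=0$ for another pair $e'\notin\pi$;
- $T_1^\pi(e,\cdot)=0$;
- $w^{\pi,e}(x)=0$ for some $x$ reachable from $s_e$ under $\pi$.

For almost every $R_1$, the following three statements are true.

**(G1)** *The bad $\tau$ form a semialgebraic set of codimension at least two.* For fixed $\tau$, each of the first two possibilities imposes at least two independent linear conditions on $R_1$, because rewards outside $\pi$ do not affect $V_1^\pi$. The third imposes one linear condition on $R_1$ and, by Lemma A.5, a non-trivial algebraic condition on $\tau$. So the bad points $(\tau,R_1)$ have codimension at least two. The same is then true of the fibre over almost every $R_1$, by semialgebraic triviality (Bochnak, Coste, and Roy 1998, Chapter 9).

**(G2)** *For no $\pi$ and $s$ does $R_1$ equal a shaping term on all pairs of $\pi$ reachable from $s$.* If $k$ states are reachable, these pairs have at least $2k$ transitions, while shaping terms on them have $k$ parameters.

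**(G3)** *Every live pair is the unique optimal action at its state for some $\tau\in U$.* Suppose that $e$ is optimal at $\tau$, and add a positive constant to $R_1(e,\cdot)$. This raises $V_1^\star(s_e)$, but does not change the value of any policy that avoids $e$. So $e$ becomes uniquely optimal. Each line in this direction thus contains at most one reward violating (G3) at $e$. The violating set is Borel, so it is null by Fubini's theorem.

Fix such an $R_1$, and let $R_1\equiv^U_{\rm OPT}R_2$. Remove the closure of the bad set from $U$. This closure also has codimension at least two, so the remainder $U'$ is open, dense in $U$, and connected.

At each point of $U'$, either one policy is optimal, or exactly two are and they differ at one state. We call the latter a *switch*. Let $\Pi'$ be the set of policies that are optimal somewhere in $U'$. They are connected by switches, by Lemma A.1(3). Their union is the live set, by (G3) and density.

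*Labels.* For $c\in\mathbb R$, let the subscript $[c]$ refer to the reward $R_{[c]}=R_2-cR_1$. Say that $s$ has *label* $(c,\phi)$ under $\pi$ if $V_{[c]}^\pi(s)=\phi$ for all $\tau\in\mathcal T$.

Suppose that $s$ has such a label. By (1), $T_{[c]}^\pi(g,\cdot)$ is constant, and hence zero, for every $g\in\pi$ reachable from $s$. Evaluating at one $\tau$ shows that $R_{[c]}=-\nabla\Phi$ on these pairs, for some $\Phi$. Conversely, this identity gives every state $x$ reachable from $s$ the label $(c,\Phi(x))$. By (G2), a state has at most one label under a given policy.

*A switch creates a label.* Let $\pi$ and $\pi'$ be optimal at $\tau_0\in U'$, and let them differ at the state $t$, where $\pi'$ uses the pair $e$. Near $\tau_0$, only these two policies can be optimal, so $A_1^\pi(e)$ and $A_2^\pi(e)$ have the same sign.

Since $\tau_0$ is not bad, $T_1^\pi(e,\cdot)$ is non-zero with mean zero. So $A_1^\pi(e)$ has non-zero differential at $\tau_0$, and its zero set is locally a smooth hypersurface on which $A_2^\pi(e)$ vanishes. Hence there is $c$ such that $A_{[c]}^\pi(e)$ has zero differential at $\tau_0$.

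The relevant values of $w^{\pi,e}$ are non-zero at $\tau_0$. The derivative formulas therefore give $T_{[c]}^\pi(g,\cdot)=0$ at $\tau_0$, both for $g=e$ and for all $g\in\pi$ reachable from $t$. So under $\pi$, the state $t$ has the label
$$\big(c,\ V_2^\star(\tau_0)(t)-c\,V_1^\star(\tau_0)(t)\big).$$
Exchanging $\pi$ and $\pi'$ gives $t$ a label of the same form under $\pi'$. The scalar is the same, since $T_i^\pi=T_i^{\pi'}$ at $\tau_0$, and both scalars equal the ratio of $T_2^\pi(e,\cdot)$ to $T_1^\pi(e,\cdot)\ne0$.

Thus $V_{[c]}^\pi(t)=V_{[c]}^{\pi'}(t)$ for all $\tau$. As the policies differ only at $t$, this implies
$$V_{[c]}^\pi=V_{[c]}^{\pi'}\qquad\text{for all }\tau\in\mathcal T. \tag{2}$$
At points near $\tau_0$ with $A_1^\pi(e)>0$, both rewards strictly prefer $\pi'$ to $\pi$. So (2) forces $c>0$.

*A switch preserves labels.* Let $s$ have a label under $\pi$. If $t$ is not reachable from $s$ under $\pi$, then the switch changes neither value function at $s$. If $t$ is reachable, then the label of $s$ has the same scalar $c$ as that of $t$, and (2) applies. In both cases, $s$ has the same label under $\pi'$.

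*Conclusion.* Each state therefore has either the same label under all policies in $\Pi'$, or no label under any of them. Every decision state is the site of a switch, so it has a label with a positive scalar.

Let $s$ have the label $(c,\phi(s))$, let $e$ be a live pair at $s$, and choose $\pi\in\Pi'$ containing $e$. Then every $s'\in N(e)$ has a label $(c,\phi(s'))$ with the same scalar, and
$$R_2(e,s')=cR_1(e,s')+\phi(s)-\gamma\phi(s').$$
So every state in a region has a label, the scalar is constant and positive on each region, and the rewards are similar on its live pairs. ∎
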